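\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\pf}{\emph{Proof: }}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}

\title{Unimodality in Receding Horizon Distributed Estimation: Vector Targets for One Dwell-Time, a Sharp Scalar Threshold for Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the optimization problems solved by a mobile sensor in the event-driven receding horizon estimation scheme of Welikala and Cassandras. For scalar targets whose error covariances lie between their two steady-state values, they proved that the objective is unimodal in one dwell-time and conjectured that it is jointly unimodal in two. Under a matrix version of the same assumption, we extend their theorem to every state dimension. With uncertainty measured by the determinant of the covariance, it holds for all detectable targets. Nondecreasing functions of the determinant are the only analytic measures with this property. For the trace, we give a semidefinite test that is exact under a nondegeneracy condition. We then settle the conjecture. For identical scalar targets with drift $A$, process noise intensity $Q$ and sensing gain $G$, it holds in every instance if and only if $A>0$ and $QG\leq 8A^2$. The positive part extends to suitably ordered heterogeneous targets. For unrestricted scalar targets, we determine the directions along which the objective is always unimodal, and we construct instances with arbitrarily many local minimizers of arbitrarily poor quality.
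\end{abstract}

\section{Introduction}

This paper concerns mobile agents that travel over a network of targets in order to estimate their states. Each target is a linear stochastic system, and its Kalman--Bucy filter receives measurements only while an agent is present. An agent must therefore keep deciding how long to stay at a target and where to go next. We ask when these decisions can be computed to global optimality by local search.

Such \emph{persistent monitoring} problems have often been approached through periodic trajectories. The average estimation error is optimized by gradient methods in \cite{Pinto2022,Hall2024}. The peak error is treated in \cite{PintoMinimax}, where the cost is shown to be unimodal in the cycle period for scalar targets. An alternative that requires no periodicity is event-driven Receding Horizon Control (RHC), developed for deterministic targets in \cite{WC2021}.

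The closest work is that of Welikala and Cassandras \cite{WC}, who apply RHC to the estimation problem. Their agent maximizes the fraction of the neighborhood's accumulated error covariance that accrues under observation. This leads to two RHC problems (RHCPs). In \textbf{RHCP2}, the agent chooses the dwell-time at the next target. In \textbf{RHCP1}, it also chooses the dwell-time at the current target. For scalar targets with covariances between their steady-state values, \cite[Theorem 1]{WC} shows that \textbf{RHCP2} is unimodal, and \cite[Theorem 2]{WC} shows that \textbf{RHCP1} is unimodal on the two coordinate axes. Joint unimodality of \textbf{RHCP1}, which underlies the use of gradient descent in that controller, is left as a conjecture. Vector states are left for future work. We are not aware of later results on either question.

This paper makes four contributions, all under a matrix version of the covariance assumption of \cite{WC}.

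First, we extend the unimodality of \textbf{RHCP2} to any state dimension and characterize the targets for which it always holds (Theorems \ref{Th:RHCP2} and \ref{Th:Measures}). With the measure $(\det\Omega)^{1/n}$, which is the measure of \cite{WC} when $n=1$, every detectable target qualifies. Only nondecreasing functions of the determinant have this property among analytic measures. For the trace, we obtain a semidefinite test that is sufficient and, under a nondegeneracy condition, necessary.

Second, for scalar targets, we show that \textbf{RHCP1} is unimodal on every vertical line and every line of slope at most $-1/2$. Every other direction admits a counterexample (Theorem \ref{Th:Lines}).

Third, we show that for identical scalar targets $(A,Q,G)$ the conjecture of \cite{WC} is true exactly when
\[
A>0\quad\text{and}\quad QG\leq 8A^2 .
\]
Sufficiency also holds for heterogeneous targets that satisfy the ordering conditions \eqref{Eq:Conditions} (Theorem \ref{Th:Joint}).

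Finally, we show that \textbf{RHCP1} with $m+2$ scalar targets can have $m$ interior local minimizers, with values spread over the whole range of the objective (Theorem \ref{Th:Many}).

Several of our tools are known. The concave-over-convex argument of Lemma \ref{Lm:Ratio} is the one used in \cite{WC}, and it is classical in fractional programming \cite{Dinkelbach}. Comparison principles for Riccati flows are standard \cite{Bishop2017}. So is the formula for the derivative of $\log\det\Omega$, which describes the entropy flow of the filter \cite{Mitter,Bishop2018}. Joint unimodality needs a different argument, because the numerator of the objective need not be jointly concave. We instead use the first-order conditions to control the Hessian at critical points.

Section \ref{Sec:Problem} states the model and the two RHCPs, and Section \ref{Sec:Prelim} collects preliminary results. Section \ref{Sec:Solving} treats \textbf{RHCP2} and then \textbf{RHCP1}. Section \ref{Sec:Limits} constructs instances with many local minimizers, and Section \ref{Sec:Conclusion} concludes.

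\section{Problem Formulation}\label{Sec:Problem}

\paragraph{\textbf{Target Model}}
Target $k$ has a state in $\R^{n_k}$. The error covariance of its Kalman--Bucy filter obeys
\begin{equation}\label{Eq:Riccati}
\dot\Omega_k=A_k\Omega_k+\Omega_kA_k^\top+Q_k-\eta_k\Omega_kG_k\Omega_k ,
\end{equation}
where $\eta_k=1$ while the target is observed (\emph{active}) and $\eta_k=0$ otherwise (\emph{inactive}). We assume that $Q_k\succ0$, that $G_k\succeq0$ and that $(A_k,G_k)$ is detectable. The active mode then has a unique positive definite equilibrium $\Omega_{k,ss}$.

\paragraph{\textbf{Uncertainty Measure}}
The uncertainty of target $k$ is $f_k(\Omega_k)$, where the \emph{measure} $f_k$ is a positive real-analytic function on the positive definite matrices. The choice in \cite{WC} is the trace. By a \emph{scalar target} we mean one with $n_k=1$, $G_k>0$ and $f_k(\Omega)=\Omega$.

\paragraph{\textbf{The RHCPs}}
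Let the current event occur at time $0$, with the agent at target $i$. The agent plans to stay at $i$ for a time $x$, travel for a time $\rho>0$ to a neighbor $j$, and stay at $j$ for a time $y$. (In \cite{WC} these are $u_i$, $\rho_{ij}$ and $u_j$.) The planning horizon $w=x+\rho+y$ may not exceed a given bound $H>\rho$.

Let $\mathcal N\supseteq\{i,j\}$ be the neighborhood that enters the objective. Its other targets are inactive throughout the plan. The active and inactive contributions are
\[
J^A=\sum_{k\in\mathcal N}\int_0^w\eta_kf_k(\Omega_k)\,dt,\qquad
J^I=\sum_{k\in\mathcal N}\int_0^w(1-\eta_k)f_k(\Omega_k)\,dt ,
\]
and the objective to be minimized is
\begin{equation}\label{Eq:Objective}
J(x,y)=-\frac{J^A}{J^A+J^I}=-\frac{r}{1+r},\qquad r\triangleq\frac{J^A}{J^I}.
\end{equation}
The feasible set of \textbf{RHCP1} is the triangle $\mathbb U=\{x,y\geq0:\ x+y\leq H-\rho\}$. That of \textbf{RHCP2} is its edge $x=0$. The next target is chosen by comparing optimal values over the neighbors, so we keep $j$ fixed. An \emph{instance} consists of the targets in $\mathcal N$, their initial covariances, $\rho$ and $H$.

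\paragraph{\textbf{Unimodality}}
A point $U$ of a compact convex set is \emph{stationary} if $\nabla J(U)\cdot(U'-U)\geq0$ for all $U'$ in the set. We call $J$ \emph{unimodal} on the set if it has exactly one stationary point, which is then the global minimizer. Limit points of projected gradient descent with the Armijo rule are stationary \cite{Bertsekas}. Unimodality therefore makes that method converge to the global minimizer from every starting point.

\section{Preliminary Results}\label{Sec:Prelim}

We drop the target index when discussing a single target. Let the columns of $V$ be an orthonormal basis of the invariant subspace of $A^\top$ that belongs to the eigenvalues with negative real part. Then $V^\top A=A_sV^\top$, where $A_s=V^\top AV$ is Hurwitz. Let $\bar\Omega$ solve $A_s\bar\Omega+\bar\Omega A_s^\top+V^\top QV=0$, and define
\[
\mathcal S=\{\Omega:\ \Omega\succeq\Omega_{ss},\ V^\top\Omega V\preceq\bar\Omega\},\qquad
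D=\bar\Omega-V^\top\Omega_{ss}V .
\]
If $A$ has no such eigenvalue, all terms and conditions involving $V$ or $D$ are omitted.

\begin{assumption}\label{As:State}
$\Omega_k(0)\in\mathcal S_k$ for every $k\in\mathcal N$.
\end{assumption}

For a scalar target, $\Omega>0$ belongs to $\mathcal S$ exactly when
\begin{equation}\label{Eq:ScalarSet}
0\leq 2A\Omega+Q\leq G\Omega^2 .
\end{equation}
Assumption 1 of \cite{WC} is \eqref{Eq:ScalarSet} with strict inequalities and $A\neq0$. The next lemma shows that, as in the scalar case, the assumption need only be checked once.

\begin{lemma}\label{Lm:Invariance}
The set $\mathcal S$ contains $\Omega_{ss}$ and is positively invariant under \eqref{Eq:Riccati} for every observation schedule.
\end{lemma}

\pf We have $A_sD+DA_s^\top+V^\top\Omega_{ss}G\Omega_{ss}V=0$. Hence $D\succeq0$, that is, $\Omega_{ss}\in\mathcal S$. Put $\Delta=\Omega-\Omega_{ss}$ and $A_c=A-\Omega_{ss}G$. Then
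\begin{equation}\label{Eq:Delta}
\dot\Delta=
\begin{cases}
(A_c-\tfrac12\Delta G)\Delta+\Delta(A_c-\tfrac12\Delta G)^\top,&\eta=1,\\
A\Delta+\Delta A^\top+\Omega_{ss}G\Omega_{ss},&\eta=0 .
\end{cases}
\end{equation}
The matrix $\Sigma=\bar\Omega-V^\top\Omega V$ satisfies $\dot\Sigma=A_s\Sigma+\Sigma A_s^\top+\eta V^\top\Omega G\Omega V$. Along a given trajectory, each of these is a Lyapunov differential equation with positive semidefinite forcing. Therefore $\Delta\succeq0$ and $\Sigma\succeq0$ are preserved. \done

\begin{lemma}\label{Lm:Ratio}
Let $\alpha\geq0$ be concave and $\beta>0$ be convex, both analytic on a compact interval. If $N=\alpha'\beta-\alpha\beta'$ is not identically zero, then $-\alpha/(\alpha+\beta)$ is unimodal on the interval.
\end{lemma}

\pf The derivative of the function is $-N/(\alpha+\beta)^2$, and $N'=\alpha''\beta-\alpha\beta''\leq0$. Being analytic, $N$ is either a nonzero constant or strictly decreasing. In both cases there is exactly one stationary point. \done

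\begin{remark}\label{Rm:Perturb}
Each counterexample below rests on finitely many strict inequalities involving values or extrema of $r$ on compact sets where $J^I>0$. Such inequalities survive small changes of the data. We may therefore compute with $\rho=0$. We may also use degenerate scalar data with $Q,G\geq0$ and $\Omega(0)>0$ satisfying \eqref{Eq:ScalarSet}. Indeed, adding $\epsilon$ to $Q$ and $2\epsilon/\Omega(0)^2$ to $G$ makes $Q,G$ positive and both inequalities in \eqref{Eq:ScalarSet} strict. After that, a zero drift can be made positive. Thus the scalar targets in all our counterexamples can be taken to satisfy Assumption 1 of \cite{WC} as stated there.
\end{remark}

\section{Solving the Receding Horizon Control Problems}\label{Sec:Solving}

\subsection{Solution of \textbf{RHCP2} in Any Dimension}

\paragraph{\textbf{Unimodality of $J(0,y)$}}
Call a target $(A,Q,G,f)$ \emph{monotone} if, at every $\Omega\in\mathcal S$, the derivative of $f$ along \eqref{Eq:Riccati} is nonpositive in the active mode and nonnegative in the inactive mode. Scalar targets are monotone by \eqref{Eq:ScalarSet}. This property is exactly what unimodality requires of a target.

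\begin{theorem}\label{Th:RHCP2}
(a) Under Assumption \ref{As:State}, \textbf{RHCP2} is unimodal if all targets in $\mathcal N$ are monotone.

(b) Every target that is not monotone can be paired with a scalar target to form an instance that satisfies Assumption \ref{As:State} and in which \textbf{RHCP2} has at least two local minimizers.
\end{theorem}

\pf (a) At $x=0$ we have $\partial_yJ^A=f_j(\Omega_j(w))$ and $\partial_yJ^I=\sum_{k\neq j}f_k(\Omega_k(w))$. By Lemma \ref{Lm:Invariance} and monotonicity, the first is nonincreasing in $y$ and the second is nondecreasing. Moreover, $J^I>0$, and $J^A=0<\partial_yJ^A$ at $y=0$. Thus $N(0)>0$, and Lemma \ref{Lm:Ratio} applies.

(b) Start the given target at a point of $\mathcal S$ where monotonicity fails, and let $g(t)=f(\Omega(t))$ in the offending mode. Set $\rho=0$ and write $r(y)=r(0,y)$.

Suppose that this mode is the inactive one, so that $g$ is strictly decreasing on some interval $[0,\tau]$. Use the given target as $i$. For $j$, take $A_j=0$, $Q_j=G_j=\mu$ and $\Omega_j(0)=c>1$. Then $r(0^+)=c/g(0)$. For fixed $y>0$, as $\mu\to\infty$, the ratio $r(y)$ tends to $r_\infty(y)=y/\int_0^yg$.

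Suppose instead that the mode is the active one, so that $g$ is strictly increasing on some $[0,\tau]$. Use the given target as $j$. For $i$, take $\Omega_i(0)=c\in(0,1)$, $A_i=-\mu$, $Q_i=2\mu$ and $G_i=2\mu/c^2$. These data satisfy \eqref{Eq:ScalarSet}, and $\Omega_i(t)=1-(1-c)e^{-2\mu t}$. Now $r(0^+)=g(0)/c$, and $r(y)$ tends to $r_\infty(y)=y^{-1}\int_0^yg$.

In both cases $r_\infty$ is strictly increasing on $(0,\tau]$ and does not depend on $c$. Choose $c$ so that $r(0^+)>r_\infty(\tau)$. Then choose $\mu$ large and $y_0\in(0,\tau/2)$ small, so that $r(\tau/2)<\min\{r(y_0),r(\tau)\}$. This persists for small $\rho>0$. For $H\geq\rho+\tau$, the function $J(0,\cdot)$ then has a local minimizer on each side of $\tau/2$. \done

\paragraph{\textbf{Choice of the Measure}}
It remains to decide which targets are monotone.

\begin{theorem}\label{Th:Measures}
(a) A measure $f$ makes every $n$-dimensional target monotone if and only if $f(\Omega)=h(\det\Omega)$ for a nondecreasing function $h$.

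(b) A target is monotone for the trace if $A_c+A_c^\top\preceq0$ and there is a matrix $Y\succeq0$ with
\begin{equation}\label{Eq:LMI}
A+A^\top+VYV^\top\succeq0,\qquad \tr(YD)\leq\tr(\Omega_{ss}G\Omega_{ss}).
\end{equation}
These conditions are also necessary if $D\succ0$. This includes the cases where $G\succ0$ or $A$ has no eigenvalue with negative real part.
\end{theorem}

\pf (a) By Jacobi's formula,
\begin{equation}\label{Eq:LogDet}
\frac{d}{dt}\log\det\Omega=2\tr A+\tr(Q\Omega^{-1})-\eta\tr(G\Omega).
\end{equation}
For $\eta=1$, the right side is nonincreasing in $\Omega$ in the semidefinite order and vanishes at $\Omega_{ss}$. It is therefore nonpositive on $\mathcal S$. For $\eta=0$ and $\Omega\in\mathcal S$, we use
\[
\Omega^{-1}\succeq V(V^\top\Omega V)^{-1}V^\top\succeq V\bar\Omega^{-1}V^\top .
\]
The first inequality holds because $\Omega^{1/2}V(V^\top\Omega V)^{-1}V^\top\Omega^{1/2}$ is an orthogonal projection. The equation for $\bar\Omega$ gives $\tr(V^\top QV\bar\Omega^{-1})=-2\tr A_s$. Hence \eqref{Eq:LogDet} is at least $2(\tr A-\tr A_s)$, which is twice the sum of the nonnegative real parts of the eigenvalues of $A$. This proves sufficiency.

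Conversely, suppose that $f$ makes every target monotone. Fix $\Omega\succ0$, and let $\Gamma$ be the symmetric gradient of $f$ at $\Omega$. Take $A$ nilpotent, $Q=\epsilon I$ and $G=\mu I$. The equilibrium equation gives $\mu\tr(\Omega_{ss}^2)=2\tr(A\Omega_{ss})+\epsilon n$, so $\Omega_{ss}\to0$ as $\mu\to\infty$. Thus $\Omega\in\mathcal S$ for large $\mu$, and monotonicity in the inactive mode gives
\[
2\tr(\Omega\Gamma A)+\epsilon\tr\Gamma\geq0 .
\]
Letting $\epsilon\to0$ and using both $A$ and $-A$ yields $\tr(\Omega\Gamma A)=0$. Nilpotent matrices span the traceless matrices, so $\Gamma=c\,\Omega^{-1}$ for a scalar $c$. The case $A=0$ shows that $c\geq0$. Hence $\nabla f$ is everywhere a nonnegative multiple of $\nabla\log\det$. The level sets of the determinant in the positive definite cone are connected manifolds, so $f=h(\det)$ with $h$ nondecreasing.

(b) By \eqref{Eq:Delta}, monotonicity means that
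\[
\tr((A_c+A_c^\top)\Delta)\leq\tr(\Delta G\Delta),\qquad
\tr((A+A^\top)\Delta)\geq-\tr(\Omega_{ss}G\Omega_{ss})
\]
for all $\Delta\succeq0$ with $V^\top\Delta V\preceq D$. The first inequality follows from $A_c+A_c^\top\preceq0$. The second follows from \eqref{Eq:LMI}, since $\tr((A+A^\top)\Delta)\geq-\tr(YV^\top\Delta V)\geq-\tr(YD)$.

Now suppose that $D\succ0$ and that both inequalities hold. Every sufficiently small $\Delta\succeq0$ is allowed, so the first inequality forces $A_c+A_c^\top\preceq0$. Minimizing $\tr((A+A^\top)\Delta)$ over the allowed $\Delta$ is a strictly feasible semidefinite program with finite value. Its dual therefore attains the same value \cite[Section 5.9]{Boyd}. The dual maximizes $-\tr(YD)$ subject to $Y\succeq0$ and $A+A^\top+VYV^\top\succeq0$, which gives \eqref{Eq:LMI}. Finally, $G\succ0$ implies $D\succ0$ by the Lyapunov equation for $D$. \done

\begin{corollary}\label{Co:Det}
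Under Assumption \ref{As:State} and with $f_k(\Omega)=(\det\Omega)^{1/n_k}$, \textbf{RHCP2} is unimodal for targets of arbitrary dimensions.
\end{corollary}

The case in which all $n_k=1$ contains \cite[Theorem 1]{WC}. The corollary allows partial observations and any mixture of stable, unstable and oscillatory modes. It is false for the trace. For example, the double integrator $A=\left[\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right]$ violates \eqref{Eq:LMI} for every $Q$ and $G$, so Theorem \ref{Th:RHCP2}(b) applies to it.

\subsection{Solution of \textbf{RHCP1}}

From now on all targets are scalar, as in the conjecture of \cite{WC}, and Assumption \ref{As:State} holds.

\paragraph{\textbf{Objective}}
Define
\[
P=\Omega_i(x),\quad Z=\Omega_i(w),\quad p=\Omega_j(x+\rho),\quad z=\Omega_j(w),\quad K=\sum_{k\neq i,j}\Omega_k(w).
\]
Thus $P$ and $p$ are the covariances at departure and at arrival, while $Z$ and $z$ are their final values. Let $K'=dK/dw$, and put
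\[
d=G_iP^2-2A_iP-Q_i,\qquad \gamma=2A_jp+Q_j,\qquad \delta=G_jz^2-2A_jz-Q_j .
\]
By Lemma \ref{Lm:Invariance}, $d,\gamma,K'\geq0$. Since $\rho>0$, we have $p\geq z>\Omega_{j,ss}$, and so $\delta>0$. With
\[
L=\int_0^{\rho+y}e^{2A_it}\,dt,\qquad E=e^{2A_i(\rho+y)}=1+2A_iL,
\]
we have $Z=EP+Q_iL$.

Regard $z$ as a function of $(p,y)$, with partial derivatives $z_p>0$ and $z_y=-\delta$. The active contribution of $j$ is $F(p,y)=\int_0^yz(p,t)\,dt$. Put $\varphi=F_p$ and $\theta=G_jp\varphi$.

\begin{lemma}\label{Lm:Sensitivity}
We have $F_{pp}=-G_j\varphi^2$, $0\leq\theta<1$, and
\begin{gather}
z=(1-\theta)p+\gamma\varphi,\qquad z_p=(1-\theta)^2+2A_j\varphi-G_j\gamma\varphi^2,\label{Eq:z}\\
\frac{\varphi}{1-\theta}\leq\int_0^ye^{2A_jt}\,dt.\label{Eq:phi}
\end{gather}
\end{lemma}

\pf As a function of $y$, $\Xi=e^{G_jF}$ solves $\Xi''=2A_j\Xi'+G_jQ_j\Xi$ with $\Xi(0)=1$ and $\Xi'(0)=G_jp$. It is therefore affine in $p$, which gives $F_{pp}=-G_j\varphi^2$.

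Since $z$ is the flow of a scalar autonomous equation, $z_y=(\gamma-G_jp^2)z_p$. Integrating in $y$ gives the first identity in \eqref{Eq:z}. Differentiating that identity in $p$ gives the second.

Clearly $\varphi\geq0$. Since $\gamma\geq2A_jp$, we have $\varphi_y=z_p\leq(1-\theta)^2+2A_j\varphi(1-\theta)$. As long as $\theta<1$, the function $\psi=\varphi/(1-\theta)$ therefore satisfies $\psi_y=\varphi_y/(1-\theta)^2\leq1+2A_j\psi$, with $\psi=0$ at $y=0$. This gives \eqref{Eq:phi}, and the bound prevents $\theta$ from reaching $1$. \done

The two contributions are
\[
J^A=\int_0^x\Omega_i\,dt+F(p,y),\qquad
J^I=\int_0^{x+\rho}\Omega_j\,dt+\sum_{k\neq i,j}\int_0^w\Omega_k\,dt+PL+(\text{a function of }y).
\]
Using $P_x=-d$ and $p_x=\gamma$, we obtain
\begin{equation}\label{Eq:Grad}
\nabla J^A=(P+\gamma\varphi,\ z),\qquad \nabla J^I=(p+K-dL,\ Z+K).
\end{equation}
By Lemma \ref{Lm:Sensitivity}, the second derivatives in a direction $v=(a,b)$ are
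\begin{align}
-\partial_v^2J^A&=(d+G_j\gamma^2\varphi^2-2A_j\gamma\varphi)a^2-2\gamma z_p\,ab+\delta b^2\label{Eq:HessA}\\
&=\big(d+\gamma(1-\theta)^2\big)a^2-\gamma z_p\,a(a+2b)+\delta b^2,\label{Eq:HessA2}\\
\partial_v^2J^I&=\big(\gamma+2(G_iP-A_i)dL\big)a^2-2dE\,ab+(2A_iZ+Q_i)b^2+K'(a+b)^2.\label{Eq:HessI}
\end{align}
Here $G_iP\geq G_i\Omega_{i,ss}>A_i$ and $2A_iZ+Q_i\geq0$. The formulas \eqref{Eq:Grad}--\eqref{Eq:HessI} remain valid at $\rho=0$.

\paragraph{\textbf{Unimodality Along Lines}}
The next theorem contains \cite[Theorem 2]{WC} and identifies all directions in which unimodality always holds.

\begin{theorem}\label{Th:Lines}
Consider scalar targets under Assumption \ref{As:State}, and let $v=(a,b)\neq0$.

(a) If $a(a+2b)\leq0$, then $J$ is unimodal on every segment in $\mathbb U$ with direction $v$. It is also unimodal on the edge $y=0$.

(b) If $a(a+2b)>0$, then there is an instance with three targets in which $J$ has at least two local minimizers on a segment with direction $v$.
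\end{theorem}

\pf (a) The condition implies $b\neq0$ and $ab\leq0$. Hence \eqref{Eq:HessA2} is positive and \eqref{Eq:HessI} is nonnegative, so Lemma \ref{Lm:Ratio} applies with $N'<0$. On the edge $y=0$ we have $\varphi=0$, so $\partial_x^2J^A=-d\leq0\leq\partial_x^2J^I$. There Lemma \ref{Lm:Ratio} applies with $N(0)>0$.

(b) We use Remark \ref{Rm:Perturb}. Set $\rho=0$. Give target $i$ and a third target the data $A=Q=G=0$, with constant covariances $P$ and $K$. Take $A_j=\frac12$, $Q_j=0$ and $G_j=\Omega_j(0)=1$. Then $J^A=Px+\Lambda$, where $\Lambda=\log(1+e^x(e^y-1))$. Away from the origin,
\[
Kr\ \longrightarrow\ \bar r=\frac{Px+\Lambda}{x+y}\qquad\text{as }K\to\infty .
\]
At $x=0$ we have $\Lambda=y$, $\nabla\Lambda=(1-e^{-y},1)$ and $\partial_v^2\Lambda=e^{-y}a(a+2b)-e^{-2y}a^2$. Fix $y>0$ so large that the last quantity is positive.

The condition $\partial_v\bar r=0$ reads
\[
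(Pa+\partial_v\Lambda)(x+y)-(Px+\Lambda)(a+b)=0 .
\]
This is affine in $P$, and at $x=0$ it becomes $ay(P-e^{-y})=0$. Since $a\neq0$, it has a solution $P>0$ for every small $x>0$. At such a point, $\partial_v^2\bar r=\partial_v^2\Lambda/(x+y)>0$. Thus $\bar r$ is larger at two nearby points of the line, one on each side. The same holds for $r$ once $K$ is large. Taking $H$ large enough completes the proof. \done

\paragraph{\textbf{Joint Unimodality}}
We now impose the conditions
\begin{equation}\label{Eq:Conditions}
A_j>0,\qquad Q_jG_j\leq8A_j^2,\qquad Q_i\geq Q_j,\qquad G_i\leq G_j,\qquad A_k\geq A_j\quad\forall k\in\mathcal N .
\end{equation}
They do not involve $\rho$, $H$, the covariances, or the values $Q_k,G_k$ for $k\neq i,j$. The main step is to exclude saddle points.

\begin{lemma}\label{Lm:Hessian}
Under Assumption \ref{As:State} and \eqref{Eq:Conditions}, the Hessian of $J$ is positive definite at every point with $x,y\geq0$ and $\nabla J=0$.
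\end{lemma}

\pf \emph{Step 1: normalization.} A change of the time unit and a common rescaling of all covariances preserve \eqref{Eq:Objective} and \eqref{Eq:Conditions}. We may thus assume $2A_j=G_j=1$. Write
\[
Q=Q_j\leq2,\qquad\lambda=2A_i\geq1,\qquad\sigma=\gamma/p=1+Q/p,\qquad\bar d=P^2-P-Q .
\]
The equilibrium $s=\Omega_{j,ss}$ satisfies $s^2=s+Q$. Hence $s\leq2$ and $Q=s(s-1)\leq s$. By \eqref{Eq:Conditions}, $\bar d\geq d\geq0$, so $P\geq s$. Together with $z\geq s$ and \eqref{Eq:z}, this gives
\begin{equation}\label{Eq:Basic}
P\geq Q,\qquad z^2\geq2Q,\qquad p\geq z=(1-\theta)p+\sigma\theta\geq(1-\theta)p+\theta .
\end{equation}

\emph{Step 2: first-order conditions.} The condition $\nabla J=0$ means $\nabla J^A=r\nabla J^I$. With $\kappa=rK$, \eqref{Eq:Grad} gives
\begin{equation}\label{Eq:FOC}
rp+\kappa=P+\gamma\varphi+rdL,\qquad rZ+\kappa=z .
\end{equation}
In particular, $r>0$. Subtracting these equations and using \eqref{Eq:z} and $Z>P$, we get
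\[
(r+1-\theta)p=P+r(Z+dL)>(1+r)P .
\]
Therefore
\begin{equation}\label{Eq:nu}
p>P,\qquad \nu\triangleq z/P>1-\theta .
\end{equation}

\emph{Step 3: the Hessian.} At a critical point, $\nabla^2J$ is a positive multiple of $r\nabla^2J^I-\nabla^2J^A$. Since every $A_k\geq\frac12$, we have $K'\geq K$. Replacing $K'$ by $K$ in \eqref{Eq:HessI} and using \eqref{Eq:HessA}, we bound the quadratic form of this matrix from below by
\begin{equation}\label{Eq:Form}
M_1a^2-2Wab+M_2b^2,
\end{equation}
where
\begin{align*}
M_1&=d+\gamma^2\varphi^2-\gamma\varphi+r\gamma+(2G_iP-\lambda)rdL+\kappa,\\
M_2&=\delta+r(\lambda Z+Q_i)+\kappa,\\
W&=rdE+\gamma z_p-\kappa .
\end{align*}
The form \eqref{Eq:Form} equals $(M_1+W)a^2+(M_2+W)b^2-W(a+b)^2$. By \eqref{Eq:z}, $M_1+W\geq\gamma(r+(1-\theta)^2)>0$. Also $M_2+W\geq\delta>0$. The form is thus positive definite if $W\leq0$, and we may assume $W>0$.

Substituting $\gamma=p+Q$, $\delta=z^2-z-Q$ and \eqref{Eq:FOC} gives
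\begin{align}
M_1&=d\,[1+(2G_iP-\lambda+1)rL]+(P+rQ)+\gamma^2\varphi^2>0,\label{Eq:M1}\\
M_2&\geq z^2-(1-r)Q+(\lambda-1)rZ.\label{Eq:M2}
\end{align}
Let $W_2=\max\{\gamma z_p-\kappa,0\}$, so that $0<W\leq rdE+W_2$. The Cauchy--Schwarz inequality and \eqref{Eq:M1} give $W^2\leq M_1(T_1+T_2)$, where
\[
T_1=\frac{r^2E^2d}{1+(2G_iP-\lambda+1)rL},\qquad T_2=\frac{W_2^2}{P+rQ}.
\]
It suffices to prove that $T_1+T_2<M_2$.

\emph{Step 4: the bound for $T_1$.} Put $c=G_i-(\lambda-1)/P$. Since $d\geq0$ implies $G_iP>\lambda$, we have $0<c\leq1$. Moreover, $d=cP^2-P-Q_i\leq c\bar d$ and $2G_iP-\lambda+1\geq2cP$. Put $\xi=rEP$, so that $\xi\leq rZ\leq z$. Then
\[
T_1\leq\frac{r^2E^2c\bar d}{1+2cPrL}\leq\frac{\bar d}{P^2}\cdot\frac{\xi^2}{1+2\xi L/E}.
\]
By \eqref{Eq:phi} and $\lambda\geq1$, we have $L\geq\theta/((1-\theta)p)$. With \eqref{Eq:Basic}, this yields
\[
\frac LE=\frac{L}{1+\lambda L}\geq\frac{\theta}{(1-\theta)p+\lambda\theta}\geq\frac{\theta}{z+(\lambda-1)\theta}.
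\]
Consequently,
\[
\frac{\xi^2}{1+2\xi L/E}\leq\frac{\xi^2z+(\lambda-1)\xi^2\theta}{z+2\xi\theta}\leq\frac{z^2}{1+2\theta}+(\lambda-1)\xi .
\]
The last step uses $\xi\leq z$ and the fact that $\xi^2z/(z+2\xi\theta)$ increases with $\xi$. Since $\bar d\leq P^2$, we conclude that
\begin{equation}\label{Eq:T1}
T_1\leq\frac{\nu^2\bar d}{1+2\theta}+(\lambda-1)rZ .
\end{equation}

\emph{Step 5: the bound for $T_2$.} By \eqref{Eq:z}, $\sigma\geq1$ and \eqref{Eq:Basic},
\[
pz_p=(1-\theta)^2p+\theta-\sigma\theta^2\leq(1-\theta)\big((1-\theta)p+\theta\big)\leq(1-\theta)z .
\]
Hence $\gamma z_p-\kappa\leq(1-\theta)(\sigma z-\kappa)$. Next, \eqref{Eq:FOC} gives $P-rp\leq\kappa$, and \eqref{Eq:Basic} gives $Qz\leq Pp$. Therefore
\[
\sigma z-\nu(P+rQ)=\frac{Qz}{Pp}(P-rp)\leq\kappa .
\]
It follows that $W_2\leq(1-\theta)\nu(P+rQ)$. Since $(1-\theta)^2(1+2\theta)\leq1$,
\begin{equation}\label{Eq:T2}
T_2\leq\frac{\nu^2(P+rQ)}{1+2\theta}.
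\end{equation}

\emph{Step 6: conclusion.} Suppose first that $r<1$, and put $q=(1-r)Q>0$. We have $\nu^2>1-2\theta$ by \eqref{Eq:nu}, and $q\leq z^2-q$ by \eqref{Eq:Basic}. Adding \eqref{Eq:T1} and \eqref{Eq:T2} gives
\[
T_1+T_2-(\lambda-1)rZ\leq\frac{z^2-\nu^2q}{1+2\theta}<\frac{z^2-q+2\theta q}{1+2\theta}\leq z^2-q .
\]
Suppose next that $r\geq1$. Since $p>P$, we have $W_2\leq\sigma z<\nu(P+Q)$, and so $T_2<\nu^2(P+Q)$. With \eqref{Eq:T1},
\[
T_1+T_2-(\lambda-1)rZ<\nu^2(\bar d+P+Q)=z^2\leq z^2-(1-r)Q .
\]
In both cases, \eqref{Eq:M2} gives $T_1+T_2<M_2$. \done

\begin{theorem}\label{Th:Joint}
Consider scalar targets under Assumption \ref{As:State}.

(a) If \eqref{Eq:Conditions} holds, then the \textbf{RHCP1} objective is unimodal on $\mathbb U$ for all $H>\rho>0$.

(b) Fix $(A,Q,G)$. The \textbf{RHCP1} objective is unimodal in every instance whose targets all have these parameters if and only if $A>0$ and $QG\leq8A^2$. Otherwise, some instance with three such targets has at least two local minimizers.
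\end{theorem}

\pf (a) We first show that every stationary point $U$ is a strict local minimizer. If $\nabla J(U)=0$, this follows from Lemma \ref{Lm:Hessian}. Otherwise, the affine function $U'\mapsto\nabla J(U)\cdot(U'-U)$ is nonnegative on $\mathbb U$, and its zero set in $\mathbb U$ is a vertex or an edge. If it is a vertex, then $U$ is a strict local minimizer to first order.

If it is an edge, then $U$ is the unique minimizer on that edge, because Theorem \ref{Th:Lines}(a) covers all three edges. Let $O$ be the opposite vertex, so that $\nabla J(U)\cdot(O-U)>0$. Each feasible $U'$ near $U$ lies on the segment from $O$ to a point $U''$ of the edge near $U$. By continuity of $\nabla J$, we have $J(U')\geq J(U'')\geq J(U)$, with equality throughout only if $U'=U$.

We now prove uniqueness. Put $\ell=H-\rho$. By Theorem \ref{Th:Lines}(a), each vertical section of $\mathbb U$ has a unique stationary point $y^*(x)$, which is its minimizer. By compactness and uniqueness, $y^*$ is continuous. Let
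\[
J^*(x)=J(x,y^*(x))=\min_{0\leq c\leq1}J\big(x,c(\ell-x)\big).
\]
Two distinct stationary points of $J$ would lie on the graph of $y^*$, at some $x_1<x_2$. Both $x_1$ and $x_2$ would be strict local minimizers of $J^*$. Hence $J^*$ would attain its maximum over $[x_1,x_2]$ at an interior point $\bar x$.

The minimizing value $\bar c$ at $\bar x$ is unique. By Danskin's theorem \cite{Danskin}, $J^*$ is then differentiable at $\bar x$, and its derivative is that of $x\mapsto J(x,\bar c(\ell-x))$. This derivative must vanish. Thus $(\bar x,\bar c)$ satisfies the first-order conditions in both variables. Since $(x,c)$ are smooth coordinates for $x<\ell$, the point $(\bar x,y^*(\bar x))$ is stationary for $J$. It is therefore a strict local minimizer, which contradicts the choice of $\bar x$.

(b) Sufficiency follows from (a). For necessity, suppose that $A\leq0$ or $QG>8A^2$. With $s=\Omega_{ss}$, this gives
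\[
Gs=A+\sqrt{A^2+QG}>4\max\{A,0\}.
\]
We can therefore give a third target an initial covariance $K_0\in\mathcal S$ with
\[
\chi\triangleq 2A+Q/K_0<Gs/2 .
\]
Indeed, take $K_0$ large if $A\geq0$, and take $K_0=-Q/(2A)$ if $A<0$.

Set $\rho=0$, $\Omega_i(0)=\Omega_j(0)=s$ and $r_0=s/(s+K_0)$. At the origin, $d=\delta=\varphi=L=0$, $z_p=1$ and $\gamma=Gs^2$. By \eqref{Eq:Grad}, the function $r_0J^I-J^A$ and its gradient vanish there. By \eqref{Eq:HessA} and \eqref{Eq:HessI}, its second derivative in the direction $(1,1)$ is
\[
r_0(2Gs^2+4\chi K_0)-2Gs^2=2s(1-r_0)(2\chi-Gs)<0 .
\]
Hence $r(h,h)>r_0$ for some $h>0$.

Now increase $\Omega_i(0)$ to a value $P_0\in\mathcal S$ slightly above $s$, so that $r(h,h)>r_1\triangleq P_0/(s+K_0)$. At the origin, the function $\Phi=r_1J^I-J^A$ satisfies
\[
\Phi=\Phi_x=0,\qquad\Phi_{xx}=d+r_1\gamma>0,\qquad\Phi_y=r_1(P_0+K_0)-s>0 .
\]
Thus $\Phi>0$ on the segment $I=\{x,y\geq0:\ x+y=\omega\}$ for some small $\omega\in(0,2h)$. In other words, $\max_Ir<r_1$. On the other hand, $r(x,0)\to r_1$ as $x\downarrow0$. So there is a point on each side of $I$ at which $r$ exceeds $\max_Ir$. This persists for small $\rho>0$. For $H\geq\rho+2h$, the objective $J$ then has a local minimizer on each side of $I$. \done

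\begin{remark}
Both sides of the threshold occur within the parameter ranges sampled in the simulations of \cite{WC}. For example, take identical targets with $Q=1$ and $G=0.2$. The conjecture holds in every instance if $A=0.3$, and it fails in some instance if $A=0.1$.
\end{remark}

\paragraph{\textbf{Solving for the Optimal Controls}}
Under \eqref{Eq:Conditions}, projected gradient descent solves \textbf{RHCP1} globally. Without \eqref{Eq:Conditions}, Theorem \ref{Th:Lines}(a) still allows $J^*(x)$ to be evaluated by a unimodal search, so that only one variable needs a global search.

\section{Limits of Local Search}\label{Sec:Limits}

The objective takes values in $(-1,0]$. For unrestricted scalar targets, its local minima can be spread over this whole range.

\begin{theorem}\label{Th:Many}
Let $-1=\pi_1<\pi_2<\dots<\pi_m<0$ and $\epsilon>0$. There are $m+2$ scalar targets satisfying Assumption \ref{As:State} and a travel time $\rho>0$ with the following property. For all sufficiently large $H$, \textbf{RHCP1} has $m$ distinct local minimizers in the interior of $\mathbb U$, whose values are within $\epsilon$ of $\pi_1,\dots,\pi_m$, respectively.
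\end{theorem}

\pf We work with $g=1/r$, so that $J=-1/(1+g)$. This map is increasing and $1$-Lipschitz for $g\geq0$. Put $c_l=-1-1/\pi_l$ and $c_{m+1}=c_m+1$, so that $0=c_1<\dots<c_{m+1}$. We may assume that $\epsilon<\frac12$ and that $\epsilon<c_{l+1}-c_l$ for all $l$.

Take $\rho=1$, $A_i=A_j=Q_i=Q_j=G_j=0$ and $G_i=\Omega_i(0)=\Omega_j(0)=1$. For $l=1,\dots,m$, add a target with drift $-\alpha_l/2$, noise intensity $\alpha_l(c_{l+1}-c_l)$ and zero initial covariance. Its covariance at time $t$ is $(c_{l+1}-c_l)(1-e^{-\alpha_lt})$. We choose the rates $\alpha_l>0$ one at a time.

Let $g_l$ denote $g$ when only the first $l-1$ added targets are present. Their total contribution is $c_lw-C_l(w)$, where $C_l$ is nonnegative and bounded. With $X=1+x\in[1,w]$, we have
\[
J^A=w-X+\log X,\qquad J^I=X-1+\frac{w+1}{X}+c_lw-C_l(w),
\]
and hence
\[
g_l-c_l=\frac{X-1+(w+1)/X+c_l(X-\log X)-C_l(w)}{w-X+\log X}.
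\]
The numerator is at least $2\sqrt w-1-C_l(w)$, and the denominator lies in $[\log w,\,w-1]$. This formula gives three facts:
\begin{itemize}
\item[(i)] for all large $w$, $g_l>c_l$ for every $X\in[1,w]$;
\item[(ii)] for all large $w$, $g_l>c_l+\frac12$ at $X=1$ and $X=w$, that is, on both axes;
\item[(iii)] $g_l\to c_l$ along $X=\sqrt w$ as $w\to\infty$.
\end{itemize}
Also, $g_{l+1}\geq g_l$, and $g_{l+1}\to g_l$ pointwise as $\alpha_l\to0$.

Set $w_0^+=1$. At stage $l$, choose $w_l^->w_{l-1}^+$ so that (i) and (ii) hold for $w\geq w_l^-$. Let
\[
b_l=\min\Big\{c_l+\epsilon,\ \min_{w=w_l^-}g_l\Big\}>c_l .
\]
By (iii), there is a point $U_l$ with horizon larger than $w_l^-$ and $g_l(U_l)<b_l$. Choose $\alpha_l$ so small that $g_{l+1}(U_k)<b_k$ for all $k\leq l$, which is possible by induction. Finally, use (i) for $g_{l+1}$ to choose $w_l^+$ beyond the horizon of $U_l$ such that $g_{l+1}>c_{l+1}$ on $w=w_l^+$.

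Consider the final function $g=g_{m+1}$ on the trapezoid $\{x,y\geq0:\ w_l^-\leq w\leq w_l^+\}$. It exceeds $c_l$ throughout, it is at least $b_l$ on the boundary, and it is smaller than $b_l$ at $U_l$. Its minimum over the trapezoid is therefore attained in the interior and lies in $(c_l,c_l+\epsilon)$. The $m$ trapezoids are disjoint, and they are feasible whenever $H\geq w_m^+$.

It remains to make the data admissible. Perturb targets $i$ and $j$ as in Remark \ref{Rm:Perturb}. Give each added target a small positive initial covariance and a gain $G_k$ large enough to make \eqref{Eq:ScalarSet} strict. These gains do not affect $J$, since the added targets are never observed. The strict inequalities on the trapezoids persist. \done

In particular, a local minimizer can have a value arbitrarily close to $0$ while the optimal value is arbitrarily close to $-1$. Local optimality alone thus gives no approximation guarantee for \textbf{RHCP1}.

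\section{Conclusion}\label{Sec:Conclusion}

For covariances in the invariant set $\mathcal S$, the unimodality theorem of \cite{WC} for one dwell-time extends to all detectable vector targets when uncertainty is measured by the determinant. For the trace, it extends under a semidefinite test. The conjectured unimodality in two dwell-times is false in general. For identical scalar targets, it holds in every instance exactly when $A>0$ and $QG\leq8A^2$.

The conditions \eqref{Eq:Conditions} are only shown to be sufficient for heterogeneous targets, and we have not treated \textbf{RHCP1} with vector states. Our results concern the problems solved at individual events. Their consequences for the closed-loop estimation error remain to be studied.

\end{document}
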